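\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Dimension free Poincar\'e inequalities for compact PJMP]{Dimension free Poincar\'e inequalities for compact degenerate pure jump Markov processes on networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the compact pure jump version of the Galves--L\"ocherbach model of $N$ spiking neurons, with intensity bounded above and away from zero. Hodara and Papageorgiou bounded its variance at time $t$ by time integrals of the carr\'e du champ, with a coefficient that is quadratic in $t$ and depends on the whole network. We prove the gradient estimate $\Gamma(P_tf,P_tf)\le Ae^{-\lambda t}P_t\Gamma(f,f)$, and hence the standard Poincar\'e inequality for $P_t$, from every initial configuration. On networks of bounded degree, $A$ and $\lambda\in\R$ can be chosen independently of $N$. If the interaction is also weak, then $\lambda>0$ and the Poincar\'e constant is bounded in both $N$ and $t$. Examples show that the constant can be exponentially large in the degree, and that our explicit weak interaction threshold is optimal up to an absolute factor. Over all networks, the worst time-uniform constant is exponential in $N$.
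\end{abstract}

\maketitle

\section{Introduction}

This paper concerns Poincar\'e inequalities for a system of $N$ spiking neurons of the kind proposed by Galves and L\"ocherbach \cite{G-L}. For the semigroup $P_t$ of this system, the main theorem of Hodara and Papageorgiou \cite{H-P} reads
\begin{equation}\label{HP}
\Var_{P_t}(f)(x)\le\alpha(t)\int_0^tP_s\Gamma(f,f)(x)\,ds+\beta\sum_{i=1}^N\int_0^tP_s\Gamma(f,f)(\Delta_i(x))\,ds .
\end{equation}
Here $\Gamma$ is the carr\'e du champ, $\Delta_i(x)$ is the configuration after a spike of neuron $i$, and $\alpha$ is a quadratic polynomial. The constants depend on $N$ and on the number of reachable configurations.

Our goal is to replace \eqref{HP} by
\begin{equation}\label{goal}
\Var_{P_t}(f)(x)\le c\,\min(t,1)\,P_t\Gamma(f,f)(x)\qquad\text{for all $x$ and $t$,}
\end{equation}
with $c$ independent of $N$. We achieve this for weakly interacting networks of bounded degree, and we show that neither restriction can be dropped. At any interaction strength we obtain a constant independent of $N$ on bounded time intervals, again for bounded degree. For a completely arbitrary network we obtain \eqref{goal} with $c$ exponential in $N$, which is the correct worst case order. Precise statements are in subsection \ref{results}.

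\subsection{the neuroscience framework}
The state of a neuron is its membrane potential, which determines the rate at which it emits spikes. A spike returns the emitting neuron to rest and raises the potentials of the neurons to which it is connected. As in \cite{H-P}, nothing moves between spikes, so the potentials form a pure jump Markov process (PJMP). Its jumps are degenerate: a spike erases the potential of the emitting neuron, and in general no single jump undoes it.

In a large network each neuron is connected to only a small part of the system. It is therefore natural to ask for fluctuation bounds that depend on the number of synapses per neuron and not on the number of neurons.

\subsection{the model}
Let $I=\{1,\dots,N\}$, $m>0$ and $D=[0,m]^N$. Fix synaptic weights $W_{i\to j}\ge0$, with $W_{i\to i}=0$. The process $X_t=(X^1_t,\dots,X^N_t)$ has generator
\begin{equation}\label{gen}
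\Ge f(x)=\sum_{i\in I}\phi(x^i)\nabla_if(x),\qquad \nabla_if(x)=f(\Delta_i(x))-f(x),
\end{equation}
where
\begin{equation}\label{delta}
(\Delta_i(x))^j=\begin{cases}
0& j=i,\\
x^j+W_{i\to j}& j\ne i\text{ and }x^j+W_{i\to j}\le m,\\
x^j& j\ne i\text{ and }x^j+W_{i\to j}>m.
\end{cases}
\end{equation}
(The arXiv version of \cite{H-P} prints $x^i$ in the two conditions. We use the form given in \cite{P}, which keeps the process in $D$.) The intensity $\phi$ is measurable and satisfies
\begin{equation}\label{phi}
0<\delta\le\phi\le K<\infty\quad\text{on }[0,m].
\end{equation}
Both bounds are also used in \cite{H-P}. The linear growth assumed there will not be needed. We write $q=K/\delta$. All test functions are bounded and measurable.

We say that the network has \emph{degree at most $d$}, where $d\ge1$, if every row and every column of the matrix $(\one_{W_{i\to j}>0})_{i,j}$ has at most $d$ nonzero entries. Let $\sigma$ be the Euclidean operator norm of this matrix, so that $\sigma\le d$. We measure the interaction by
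\begin{gather*}
w=\max_{i,j}W_{i\to j},\qquad
\omega=\sup\{|\phi(a)-\phi(a')|:\ a,a'\in[0,m],\ |a-a'|\le w\},\\
\kappa=K-\delta+\sigma\omega .
\end{gather*}
Thus $\omega$ bounds the change of rate caused by one incoming spike. If $\phi$ is Lipschitz, then $\omega\le w\|\phi\|_{\rm Lip}$.

\subsection{Poincar\'e inequalities}\label{results}
Put $P_tf(x)=\E^xf(X_t)$, $\Var_{P_t}(f)=P_t(f^2)-(P_tf)^2$ and
\[
\Gamma(f,f)(x)=\frac12\big(\Ge (f^2)-2f\Ge f\big)(x)=\frac12\sum_{i\in I}\phi(x^i)(\nabla_if(x))^2 .
\]
We say that the gradient estimate $GE(A,\lambda)$ holds if
\[
\Gamma(P_tf,P_tf)(x)\le Ae^{-\lambda t}P_t\Gamma(f,f)(x)\qquad\text{for all $f$, $x\in D$ and $t\ge0$.}
\]
Differentiating $P_s\big((P_{t-s}f)^2\big)$ in $s$ gives
\begin{equation}\label{var}
\Var_{P_t}(f)=2\int_0^tP_s\Gamma(P_{t-s}f,P_{t-s}f)\,ds .
\end{equation}
So $GE(A,\lambda)$ implies the Poincar\'e inequality
\begin{equation}\label{PI}
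\Var_{P_t}(f)(x)\le 2A\Big(\int_0^te^{-\lambda s}ds\Big)P_t\Gamma(f,f)(x).
\end{equation}
This is the semigroup method of Bakry and \'Emery; see \cite{B-G-L}, and \cite{A-L}, \cite{S} for jump processes. The case $A=1$ is their curvature condition. Estimates with a prefactor $A>1$ are familiar for degenerate diffusions \cite{D-M}. For contractive piecewise deterministic processes, related bounds with the Euclidean gradient are in \cite{M}.

Earlier work on the present model had to proceed without such an estimate. Besides \eqref{HP}, the paper \cite{H-P} bounds the variance by $\gamma(t)P_t\Gamma(f,f)+2\int_0^tP_s\Gamma(f,f)ds$ with $\gamma$ cubic, for large $t$ and for $x$ in the support of the invariant measure. For such $x$, Papageorgiou \cite{P} obtained an inequality of modified log-Sobolev type, with a cubic coefficient and extra terms after one and two spikes. The model without the cap $m$ is treated in \cite{H-P2}, where the variance is averaged over the invariant measure. The constants in these results depend on $N$. Flint, Privault and Torrisi \cite{F-P-T} proved Poincar\'e inequalities for point processes with stochastic intensity. Their energy is different from ours, since it measures the effect of adding a point at any past time.

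In all the statements below the process is the one defined by \eqref{gen}--\eqref{phi}, and $C$ denotes an absolute constant. Our main result is the following.

\begin{theorem}\label{main}
If the network has degree at most $d$, then $GE(A,\lambda)$ and \eqref{PI} hold with
\[
A=(2dq)^{Cd},\qquad\lambda=\delta-3\kappa-\kappa^2/\delta\in\R .
\]
In particular, if $\kappa\le\delta/4$, then for every $N$, every $x\in D$ and every $t\ge0$,
\[
\Var_{P_t}(f)(x)\le 11A\,\min(t,1/\delta)\,P_t\Gamma(f,f)(x).
\]
\end{theorem}

For $\phi\equiv\delta$ the theorem gives $\lambda=\delta$. This rate is optimal, because $\Gamma(P_tf,P_tf)=e^{-\delta t}P_t\Gamma(f,f)$ when $W=0$ and $f$ depends on one coordinate.

The condition $\kappa\le\delta/4$ restricts the oscillation of $\phi$. The next theorem removes this restriction, at the price of a smaller threshold. It applies to every Lipschitz intensity once the weights are small enough.

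\begin{theorem}\label{weak}
There are $\omega_0,A,\lambda>0$, depending only on $d$, $\delta$ and $K$, such that $GE(A,\lambda)$ and \eqref{PI} hold on every network of degree at most $d$ with $\omega\le\omega_0$.
\end{theorem}

The same tools give a bound with no condition on the network.

\begin{theorem}\label{general}
For arbitrary weights, $GE(A,\delta/A)$ holds with $A=(2q)^{CN}$. Hence $\Var_{P_t}(f)\le2A^2\min(t,1/\delta)P_t\Gamma(f,f)$ on $D$ for all $t\ge0$.
\end{theorem}

As a consequence, \eqref{HP} always holds with $\beta=0$ and with $\alpha$ independent of time.

\begin{cor}\label{integrated}
For arbitrary weights, $x\in D$ and $t>0$, with $\tau=\min(t,\frac1{NK})$,
\[
\Var_{P_t}(f)(x)\le(2q)^{CN}\int_{t-\tau}^tP_s\Gamma(f,f)(x)\,ds .
\]
\end{cor}

The next result describes how far these bounds could be improved.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] For every $\phi$ satisfying \eqref{phi} and all large $N$, there are weights and a function $f$ such that, at $t=1/(8K)$,
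\[
\Var_{P_t}(f)(0)\ge\tfrac15,\qquad P_t\Gamma(f,f)(0)\le NKe^{-N/(32q)} .
\]
\item[(ii)] There are an increasing affine $\phi$ and a sequence of networks of bounded degree, with $N\to\infty$ and $\kappa<100\,\delta$, along which the best constant in \eqref{goal} grows at least like a positive power of $N$.
\item[(iii)] If $W=0$ and $\phi\equiv1$, then \eqref{HP} with $\beta=0$ requires $\alpha(\log2)$ to be at least of order $\sqrt N$.
\end{enumerate}
\end{theorem}

By (i), the exponential order in Theorem \ref{general} is sharp. Taking $\phi$ constant and $d=N-1$ in (i) also shows that $A$ in Theorem \ref{main} must be at least exponential in $d$. We do not know whether the additional factor $\log d$ in our exponent is needed. By (ii), the threshold $\delta/4$ cannot be raised to $100\,\delta$. By (iii), the first term of \eqref{HP} alone cannot give a dimension free bound, even for independent neurons.

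Finally we pass to the invariant measure $\pi$. The constant obtained for it in \cite{H-P} involves the inverse of the smallest atom of $\pi$.

\begin{cor}\label{inv}
If $GE(A,\lambda)$ holds with $\lambda>0$, then $\Var_\pi(f)\le\frac{2A}{\lambda}\pi(\Gamma(f,f))$. The constant is independent of $N$ under the hypotheses of Theorem \ref{weak}, and under those of Theorem \ref{main} with $\kappa\le\delta/4$.
\end{cor}

\section{proof of the dimension free inequalities}\label{sec2}

We must compare the processes started from $y$ and from $\Delta_i(y)$. We force them to spike together, so that they differ only near $i$, and pay for this with a change of measure. If they still differ at the final time, a few additional spikes near $i$ make them equal. The key point is that these spikes can be inserted into the trajectory at a cost independent of $N$ (Lemmas \ref{insert} and \ref{cluster}).

\subsection{Technical results}
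Write $|\nabla f|^2=\sum_i(\nabla_if)^2$. Since $\delta|\nabla f|^2\le2\Gamma(f,f)\le K|\nabla f|^2$, it is enough to prove the gradient estimates for $|\nabla f|^2$ and then multiply $A$ by $q$.

We construct the process from a Poisson random measure on $I\times(0,\infty)\times[0,K]$ whose intensity is counting measure times $du\,dz$. Its points $(i,u,z)$ are called \emph{marks}, and $(\F_u)$ is their filtration. At time $u$ the mark $(i,u,z)$ applies the map $\Psi_{i,z}$, where $\Psi_{i,z}(x)=\Delta_i(x)$ if $z\le\phi(x^i)$ and $\Psi_{i,z}(x)=x$ otherwise. A mark with $z\le\delta$ is called \emph{sure}, because it always causes a spike.

Let $B_i=\{i\}\cup\{j:W_{i\to j}>0\}$. We call $i$ and $l$ \emph{neighbours}, and write $i\sim l$, if $B_i\cap B_l\ne\emptyset$. In particular $i\sim i$. Let $n$ be the largest number of neighbours of a neuron. For a word $v=(v_1,\dots,v_k)$ of neurons put $\Delta_v=\Delta_{v_k}\circ\dots\circ\Delta_{v_1}$. We use three consequences of \eqref{delta}.
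\begin{enumerate}
\item[(a)] The map $\Psi_{i,z}$ reads and changes only coordinates in $B_i$. So $\Psi_{i,z}$ and $\Psi_{l,z'}$ commute when $i\not\sim l$.
\item[(b)] Suppose that the same spikes are applied to two configurations. Then coordinates that agree keep agreeing, and coordinate $j$ agrees from the first spike of $j$ onwards.
\item[(c)] $|(\Delta_l(x))^j-(\Delta_l(y))^j|\le\max(|x^j-y^j|,w)$. Indeed, for $j\ne l$ the distance changes only if the smaller value receives the weight and the larger does not. It then becomes $\big||x^j-y^j|-W_{l\to j}\big|$.
\end{enumerate}

Short times are handled by a $\Gamma_2$ computation. It is a directed and localised form of the lower curvature bound for graphs of Lin and Yau \cite{L-Y}.

\begin{Lemma}\label{short}
For all $t\ge0$, $|\nabla P_tf|^2\le e^{6nqKt}P_t|\nabla f|^2$.
\end{Lemma}

\begin{proof}
Fix a function $h$ and a point $y$. At this point write $F_i=\nabla_ih$, $a_{il}=\nabla_l\nabla_ih$, $\phi_l=\phi(y^l)$ and $\phi_l^i=\phi((\Delta_i(y))^l)$. Then
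\begin{gather*}
\Ge(F_i^2)=2F_i\Ge F_i+\sum_l\phi_la_{il}^2,\\
\Ge F_i-\nabla_i\Ge h=\sum_l\big[\phi_la_{il}-\phi_l^ia_{li}-(\phi_l^i-\phi_l)F_l\big].
\end{gather*}
If $l\not\sim i$, then $a_{il}=a_{li}$ and $\phi^i_l=\phi_l$, so the bracket vanishes. We sum over $i$, drop the squares with $l\not\sim i$, and exchange $i$ and $l$ in the terms containing $a_{li}$. This gives
\begin{multline*}
\Ge|\nabla h|^2-2\sum_iF_i\nabla_i\Ge h\\
\ge\sum_{(i,l):\,i\sim l}\big[\phi_la_{il}^2+2a_{il}(\phi_lF_i-\phi_i^lF_l)-2(\phi_l^i-\phi_l)F_iF_l\big].
\end{multline*}
The first two terms in the last bracket add up to at least
\[
-(\phi_lF_i-\phi_i^lF_l)^2/\phi_l\ge-2qK(F_i^2+F_l^2),
\]
and the third is at least $-K(F_i^2+F_l^2)$. So the whole sum is at least $-6nqK|\nabla h|^2$. Taking $h=P_{t-s}f$ shows that $e^{6nqKs}P_s|\nabla P_{t-s}f|^2$ is nondecreasing in $s$.
\end{proof}

Fix $\eta>0$ and a nonempty set $B\subset I$. Call a neuron \emph{active} if it carries a mark during $(0,\eta]$. Let $\Lambda$ consist of $B$ and of all endpoints of paths $l_0\sim l_1\sim\dots\sim l_p$ with $l_0\in B$ and $l_1,\dots,l_p$ active. Let $r$ be the number of marks on $\Lambda$ during $(0,\eta]$. Such clusters go back to Harris \cite{Ha}. The inequalities below are similar in form to the Harnack inequality of Wang \cite{W}.

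\begin{Lemma}\label{insert}
Let $\V$ be a nonempty set of words of length $k\ge0$ with letters in $B$, and put
\[
H_\V=\frac{k!\,2^k\,\E[2^r]}{|\V|\,(\delta\eta)^k}.
\]
For every $g\ge0$ and $y\in D$, both of the averages
\[
\frac1{|\V|}\sum_{v\in\V}P_\eta(g\circ\Delta_v)(y)\qquad\text{and}\qquad\frac1{|\V|}\sum_{v\in\V}(P_\eta g)(\Delta_v(y))
\]
are at most $\big(H_\V\,P_\eta(g^2)(y)\big)^{1/2}$.
\end{Lemma}

\begin{proof}
Only marks in $(0,\eta]$ are considered, and $X_0=y$. Let $\Lambda_0$ be a possible value of $\Lambda$. The event $\{\Lambda=\Lambda_0\}$ says exactly that all neurons of $\Lambda_0\setminus B$ are active, and that no neighbour of $\Lambda_0$ outside $\Lambda_0$ is active.

List the marks on $\Lambda_0$ chronologically and forget their times. The resulting list $\xi$ is independent of the other marks. On lists of length $p$, that is on $(\Lambda_0\times[0,K])^p$, its law has the constant density
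\[
e^{-K|\Lambda_0|\eta}\,\eta^p/p!\,.
\]
Let $\Psi_\xi$ be the composition of the maps in the list, and let $\Psi'$ be that of the remaining marks. On $\{\Lambda=\Lambda_0\}$, fact (a) shows that $\Psi'$ commutes with every $\Psi_{l,z}$, $l\in\Lambda_0$, and that $X_\eta=\Psi_\xi(\Psi'(y))$.

Now append to $\xi$ sure marks on $v_1,\dots,v_k$. These neurons lie in $B$, so the event $\{\Lambda=\Lambda_0\}$ holds for the new list if and only if it holds for the old one. The final state becomes $\Delta_v(X_\eta)$. The density is multiplied by $\eta^kp!/(p+k)!$, and integration over the $k$ new heights gives $\delta^k$. Let $E_v$ be the event that the list of marks on $\Lambda$ ends with $k$ sure marks spelling $v$. Summing over $\Lambda_0$, we obtain
\[
\E\big[g^2(\Delta_v(X_\eta))/\Theta\big]=\E\big[g^2(X_\eta)\one_{E_v}\big],\qquad
\Theta=\frac{(r+k)!}{r!\,(\delta\eta)^k}\le\frac{k!\,2^{r+k}}{(\delta\eta)^k}.
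\]
The events $E_v$ are disjoint. By the Cauchy--Schwarz inequality,
\[
\Big(\frac1{|\V|}\sum_v\E\, g(\Delta_v(X_\eta))\Big)^2
\le\frac{\E\Theta}{|\V|}\sum_v\E\big[g^2(\Delta_v(X_\eta))/\Theta\big]\le H_\V\,P_\eta(g^2)(y).
\]
For the second average, put the new marks at the beginning of $\xi$. The final state becomes $\Psi_\xi(\Delta_v(\Psi'(y)))=\Psi_\xi(\Psi'(\Delta_v(y)))$, which is the state at time $\eta$ of the process started from $\Delta_v(y)$. The rest of the argument is unchanged.
\end{proof}

\begin{Lemma}\label{cluster}
If $6nK\eta\le1$, then $\E[2^r]\le2^{|B|}$.
\end{Lemma}

\begin{proof}
Put all neighbours of $B$, including $B$ itself, in a queue. Reveal their numbers of marks one neuron at a time. Whenever a revealed neuron is active, add to the queue those of its neighbours that have never been in it. The procedure stops after $\nu\le n(|B|+r)$ steps, and exactly $r$ marks have then been revealed.

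Given the past of the procedure, each revealed number $Y$ is Poisson with mean $K\eta$, so $\E[4^Y]=e^{3K\eta}$. Optional stopping at the bounded time $\nu\le N$ gives
\[
1=\E\big[4^re^{-3K\eta\nu}\big]\ge\E\big[4^r2^{-(|B|+r)}\big],
\]
because $3nK\eta\le\frac12\le\log2$.
\end{proof}

For the rest of this section the degree is at most $d$, and we set
\[
b=d+1,\qquad\eta=\frac1{6b^2qK},\qquad H=(24b^3q^2)^b .
\]
Each $B_i$ has at most $b$ elements, and each neuron lies in at most $b$ of these sets. Hence $n\le b^2$, and Lemma \ref{short} gives
\begin{equation}\label{apriori}
|\nabla P_tf|^2\le e^{t/\eta}P_t|\nabla f|^2 .
\end{equation}
Let $v$ be a word of length at most $b$ with letters in some $B_i$, and let $g\ge0$. Lemmas \ref{insert} and \ref{cluster}, with $B=B_i$ and $\V=\{v\}$, give
\begin{equation}\label{harnack}
\big(P_\eta(g\circ\Delta_v)\big)^2\le HP_\eta(g^2),\qquad\big((P_\eta g)\circ\Delta_v\big)^2\le HP_\eta(g^2).
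\end{equation}

We now define the coupling. Fix $i$, two configurations $y,y'$ that agree outside $B_i$, and a set $J$ equal to either $B_i$ or $B_i\setminus\{i\}$. Let $X$ be the process started from $y$. Let $Y$ start from $y'$ and use the same marks, as follows.
\begin{itemize}
\item A neuron $j\in J$ spikes in $Y$ exactly when it spikes in $X$.
\item A neuron $j\notin J$ spikes in $Y$ at the marks $(j,u,z)$ with $z\le\phi(Y^j_{u-})$.
\end{itemize}
By induction on the marks, $X$ and $Y$ always agree outside $B_i$, and all neurons other than $i$ spike simultaneously in the two processes. If $J=B_i$, so does $i$. Put $\epsilon^j_u=\phi(Y_u^j)-\phi(X_u^j)$ and
\[
Z_u=\exp\Big(-\int_0^u\sum_{j\in J}\epsilon^j_s\,ds\Big)\prod_{j\in J}\ \prod_{\substack{s\le u\\ j\text{ spikes at }s}}\frac{\phi(Y^j_{s-})}{\phi(X^j_{s-})}.
\]

We use Girsanov's theorem for marked point processes \cite[Chapter VIII]{B} in the following form. If $\chi$ is a predictable function of the marks, bounded above and away from zero, then the product of $\chi$ over the marks up to time $u$, multiplied by $\exp(-\sum_j\int_0^u\int_0^K(\chi-1)\,dz\,ds)$, is a martingale of mean one. Under the probability with this density, the marks have intensity $\chi$.

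The process $Z$ is this density when $\chi(j,u,z)=\phi(Y^j_{u-})/\phi(X^j_{u-})$ for $j\in J$ and $z\le\phi(X^j_{u-})$, and $\chi=1$ otherwise. Let $\QQ$ be the resulting probability on a finite time horizon. Under $\QQ$, every neuron $j$ spikes in $Y$ with intensity $\phi(Y^j)$. So $Y$ is an $(\F_u)$-Markov process with semigroup $P_t$ under $\QQ$. The symbols $\E$ and $\|\cdot\|_2$ continue to refer to the original probability $\PP$.

Coupling by change of measure is borrowed from \cite{A-T-W}. The next identity separates the direct effect of a perturbation from its effect on later intensities, in the spirit of \cite{F-P-T}.

\begin{Lemma}\label{duhamel}
For $0\le s\le t$,
\begin{multline*}
P_tf(y')-P_tf(y)=\E_\QQ\big[P_{t-s}f(Y_s)-P_{t-s}f(X_s)\big]\\
+\int_0^s\sum_{j\in J}\E\big[Z_u\,\epsilon^j_u\,\nabla_jP_{t-u}f(X_u)\big]du .
\end{multline*}
\end{Lemma}

\begin{proof}
We have $\E_\QQ P_{t-s}f(Y_s)=P_tf(y')$. Under $\QQ$, neuron $j$ spikes in $X$ with intensity $\phi(X^j_u)+\epsilon_u^j\one_{j\in J}$. Dynkin's formula for $P_{t-u}f(X_u)$ therefore shows that $\E_\QQ P_{t-s}f(X_s)-P_tf(y)$ equals the integral in the statement.
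\end{proof}

We will need the drift of $Z^2$ under $\PP$, that is, the time derivative of its compensator. With $a=\phi(X^j_u)$ and $a'=\phi(Y^j_u)$, a neuron $j\in J$ contributes $Z_u^2$ times
\[
a\big((a'/a)^2-1\big)-2(a'-a)=(a'-a)^2/a .
\]
Thus
\begin{equation}\label{drift}
Z^2\text{ has drift }Z_u^2\sum_{j\in J}(\epsilon_u^j)^2/\phi(X_u^j).
\end{equation}
All the local martingales that arise in this way below are true martingales, because on bounded time intervals $Z$ is at most exponential in the number of marks.

\begin{Lemma}\label{smooth}
For every $f$ there are functions $U_i\ge0$ such that
\[
|P_\eta f(y')-P_\eta f(y)|\le U_i(y)+U_i(y')
\]
whenever $y,y'$ agree outside $B_i$, and
\[
\sum_iU_i^2\le A_1P_\eta|\nabla f|^2,\qquad A_1=2e^2q^{2b}(b^2H+e).
\]
\end{Lemma}

\begin{proof}
Enumerate $B_i$ as $j_1,\dots,j_k$ and put
\[
G_i=\sum_{p=1}^k|\nabla_{j_p}f|\circ\Delta_{(j_1,\dots,j_{p-1})}.
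\]
If $x,x'$ agree outside $B_i$, then by (b) they have the same image under $\Delta_{(j_1,\dots,j_k)}$. Telescoping gives $|f(x')-f(x)|\le G_i(x)+G_i(x')$.

Use the coupling with $J=B_i$. By (b), only the first spike of each $j\in B_i$ can contribute a factor different from $1$ to $Z$. As $bK\eta\le1$, we have $Z_u\le eq^b$ for $u\le\eta$. Lemma \ref{duhamel} with $s=t=\eta$ now gives the first assertion, with
\[
U_i=eq^b\big(P_\eta G_i+V_i\big),\qquad V_i=K\int_0^\eta\sum_{j\in B_i}P_u|\nabla_jP_{\eta-u}f|\,du .
\]
By \eqref{harnack}, $(P_\eta G_i)^2\le bH\sum_{j\in B_i}P_\eta\big((\nabla_jf)^2\big)$, and so $\sum_i(P_\eta G_i)^2\le b^2HP_\eta|\nabla f|^2$. By the Cauchy--Schwarz inequality and \eqref{apriori},
\[
\sum_iV_i^2\le K^2b^2\eta\int_0^\eta P_u|\nabla P_{\eta-u}f|^2du\le eP_\eta|\nabla f|^2 .\qedhere
\]
\end{proof}

The last lemma collects what both theorems need. Fix $y\in D$. For each $i$, run the coupling from $(y,\Delta_i(y))$ with some choice $J=J_i$. Let $\mathbf M(u)$ be the matrix with entries
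\[
\mathbf M_{ij}(u)=\|Z_u\epsilon_u^j\|_2\,\one_{j\in J_i},
\]
where row $i$ is computed in the $i$th coupling. Let $\|\mathbf M(u)\|$ be its operator norm.

\begin{Lemma}\label{step}
Let $s\ge\eta$ and $t=s+\eta$. Suppose that, in each of these couplings, the event $S=\{X_s\ne Y_s\}$ satisfies $\QQ(S\mid\F_\eta)\le\theta^2$ and $\|Z_s\one_S\|_2\le\theta$. Then, at the point $y$,
\[
|\nabla P_tf|\le A_2\,\theta\,\big(P_t|\nabla f|^2\big)^{1/2}+\int_0^s\|\mathbf M(u)\|\,\big(P_u|\nabla P_{t-u}f|^2\big)^{1/2}du,
\]
where $A_2=2\sqrt{HA_1}$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{duhamel} to $\nabla_iP_tf(y)$. By Lemma \ref{smooth}, the absolute value of the first term is at most
\[
\E_\QQ[\one_SU_i(Y_s)]+\E[Z_s\one_SU_i(X_s)].
\]
The second summand is at most $\theta(P_s(U_i^2)(y))^{1/2}$. For the first, we use the Cauchy--Schwarz inequality given $\F_\eta$, and then the second bound in \eqref{harnack}:
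\[
\E_\QQ[\one_SU_i(Y_s)]\le\theta\,P_\eta\Big[\big(P_{s-\eta}(U_i^2)\big)^{1/2}\Big](\Delta_i(y))\le\theta\big(HP_s(U_i^2)(y)\big)^{1/2}.
\]
Applying the Cauchy--Schwarz inequality to the integral term as well, we find at the point $y$
\[
|\nabla_iP_tf|\le2\theta\big(HP_s(U_i^2)\big)^{1/2}+\int_0^s\sum_j\mathbf M_{ij}(u)\Big(P_u\big((\nabla_jP_{t-u}f)^2\big)\Big)^{1/2}du .
\]
Take the Euclidean norm in $i$ and use $\sum_iP_s(U_i^2)\le A_1P_t|\nabla f|^2$.
\end{proof}

\subsection{proof of Theorem \ref{main}}
Choose $J_i=B_i$, and let $T_j$ be the time of the first spike of $j$. By (b) and (c), $|X^j_u-Y^j_u|\le w$ for $j\ne i$, and $X^j_u=Y^j_u$ for $u\ge T_j$. Hence
\begin{equation}\label{eps}
|\epsilon^i_u|\le(K-\delta)\one_{T_i>u},\qquad|\epsilon_u^j|\le\omega\one_{T_j>u}\quad(j\in B_i\setminus\{i\}).
\end{equation}
The Euclidean norm of a row of a matrix is at most the operator norm, so $|B_i|-1\le\sigma^2$. It follows that $\sum_j(\epsilon^j_u)^2\le\kappa^2$.

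Fix $j\in B_i$ and consider $Z_u^2\one_{T_j>u}$. Its drift is computed as in \eqref{drift}, except that a spike of $j$ now sends it to zero. The contribution of $j$ thus becomes
\[
-\phi(X^j_u)-2\epsilon_u^j=-\phi(Y^j_u)-\epsilon_u^j\le-\delta+\kappa .
\]
The other neurons contribute at most $\kappa^2/\delta$ in total. Therefore
\begin{equation}\label{kill}
\E\big[Z_u^2\one_{T_j>u}\big]\le e^{-\rho u},\qquad\rho=\delta-\kappa-\kappa^2/\delta .
\end{equation}
By \eqref{eps} and \eqref{kill},
\[
0\le\mathbf M_{ij}(u)\le e^{-\rho u/2}\big((K-\delta)\one_{i=j}+\omega\one_{W_{i\to j}>0}\big),
\]
and so $\|\mathbf M(u)\|\le\kappa e^{-\rho u/2}$.

Let $t=s+\eta\ge2\eta$. On $S$ we have $T_j>s$ for some $j\in B_i$, so \eqref{kill} gives $\|Z_s\one_S\|_2^2\le be^{-\rho s}$. All spiking intensities under $\QQ$ are at least $\delta$, so $\QQ(S\mid\F_\eta)\le be^{-\delta(s-\eta)}$. Since $\rho\le\delta$ and $\delta\eta\le1$, Lemma \ref{step} applies with $\theta=e\sqrt b\,e^{-\rho t/2}$. With $A_3=e^2\sqrt b\,A_2$ we get, everywhere on $D$,
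\begin{equation}\label{volterra}
|\nabla P_tf|\le A_3e^{-\rho t/2}\big(P_t|\nabla f|^2\big)^{1/2}+\kappa\int_0^te^{-\rho u/2}\big(P_u|\nabla P_{t-u}f|^2\big)^{1/2}du .
\end{equation}
By \eqref{apriori}, this also holds for $t\le2\eta$.

Now fix $t$ and $x$, and put
\[
\psi(s)=e^{\rho s/2}\big(P_{t-s}|\nabla P_sf|^2(x)\big)^{1/2},\qquad0\le s\le t .
\]
Write \eqref{volterra} at time $s$ and take its norm in $L^2(P_{t-s}(x,\cdot))$. Minkowski's inequality gives $\psi(s)\le A_3\psi(0)+\kappa\int_0^s\psi(u)\,du$. By Gronwall's lemma, $\psi(t)\le A_3e^{\kappa t}\psi(0)$. In other words,
\[
|\nabla P_tf|^2\le A_3^2\,e^{-(\rho-2\kappa)t}P_t|\nabla f|^2 .
\]
Here $\rho-2\kappa=\lambda$ and $qA_3^2\le(2dq)^{Cd}$. Finally, $\kappa\le\delta/4$ implies $\lambda\ge3\delta/16$, so the last assertion of the theorem follows from \eqref{PI}.\qed

\subsection{proof of Theorem \ref{weak}}
The reset may now change the rate of neuron $i$ by a large amount. We therefore let $i$ follow its own rule in $Y$ and choose $J_i=B_i\setminus\{i\}$. Let $s=\eta+2\tau$ and $T=s+\eta$, with $\tau>0$ to be fixed. Below, $c_\tau$ denotes finite constants that depend only on $\tau,d,\delta,K$.

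Let $R_u$ be the number of marks on $i$ up to time $u$. A spike of $i$ in only one of the two processes changes $|X^j-Y^j|$ by at most $w$, for $j\in J_i$. Together with (c), this gives $|X^j_u-Y^j_u|\le w(1+R_u)$, and so
\[
|\epsilon^j_u|\le\omega(1+R_u)\qquad(j\in J_i).
\]
The processes $Z$ and $R$ have no common jumps. By \eqref{drift} and the bound $|\epsilon^j_u|\le K$, the drift of $Z^2(1+R)^2$ is at most $(dK^2/\delta+3K)Z^2(1+R)^2$. Hence $\|Z_u\epsilon_u^j\|_2\le c_\tau\omega$ for $u\le s$. Using \eqref{drift} again, we obtain
\[
\|\mathbf M(u)\|\le c_\tau\omega\quad(u\le s),\qquad\|Z_s-1\|_2^2=\E Z_s^2-1\le c_\tau\omega^2 .
\]

Suppose that $i$ has a sure mark in $(\eta,\eta+\tau]$, and that every $j\in J_i$ spikes in $(\eta+\tau,s]$. From the sure mark onwards, $X^i=Y^i$ and all spikes are simultaneous. So $X_s=Y_s$ by (b). Under both $\PP$ and $\QQ$, sure marks on $i$ have rate $\delta$ and spikes have intensity at least $\delta$. Thus $S$ has conditional probability at most $be^{-\delta\tau}$ given $\F_\eta$, under both measures. Since $\|Z_s\one_S\|_2\le\PP(S)^{1/2}+\|Z_s-1\|_2$, Lemma \ref{step} applies with $\theta=\sqrt b\,e^{-\delta\tau/2}+c_\tau\omega$. Bounding its integral term by means of \eqref{apriori}, we get
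\[
|\nabla P_Tf|\le\big(A_2\sqrt b\,e^{-\delta\tau/2}+c_\tau\omega\big)\big(P_T|\nabla f|^2\big)^{1/2}.
\]
Choose first $\tau$ and then $\omega_0$ so that each term in the first bracket is at most $1/4$. Then $|\nabla P_Tf|^2\le\frac14P_T|\nabla f|^2$ for all $f$. Iterating, and using \eqref{apriori} for the remaining time,
\[
|\nabla P_tf|^2\le e^{T/\eta}\,4^{-\lfloor t/T\rfloor}P_t|\nabla f|^2 .
\]
This gives $GE(A,\lambda)$ with $A=4qe^{T/\eta}$ and $\lambda=(\log4)/T$.\qed

\section{proof of the Poincar\'e inequalities for arbitrary networks}\label{sec3}

In this section we set $\eta=1/(qK)$ and $H=(2eq^2)^N$, and we use Lemma \ref{insert} with $B=I$. Then $\delta\eta=q^{-2}$, and $r$ is Poisson with mean at most $N$, so $\E[2^r]\le e^N$. Consequently
\begin{equation}\label{HN}
H_\V\le H\qquad\text{whenever }k\le N\text{ and }|\V|\ge k!\,.
\end{equation}

We also need a Doeblin argument. The device of making every neuron spike appears in \cite[Lemma 2.2]{H-P2}. Call a time interval of length $\eta$ \emph{renewing} if every neuron has a mark in it and all its marks are sure. By (b), the state at the end of a renewing interval does not depend on the state at its beginning. The probability of being renewing is
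\[
p=\big((1-e^{-\delta\eta})e^{-(K-\delta)\eta}\big)^N\ge1/H .
\]

\subsection{proof of Theorem \ref{general}}
Let $\V_k$ be the set of words of $k$ distinct neurons, so that $|\V_k|\ge k!$. By (b), the average $c_1$ of $f(\Delta_v(y))$ over $v\in\V_N$ does not depend on $y$. Telescoping along each word gives
\[
|f-c_1|\le\sum_{k=0}^{N-1}\frac1{|\V_k|}\sum_{v\in\V_k}|\nabla f|\circ\Delta_v .
\]
Put $g=P_\eta f-c_1$. Lemma \ref{insert} and \eqref{HN} yield $g^2\le N^2HP_\eta|\nabla f|^2$.

Let $t\ge2\eta$ and $s=t-2\eta$. Let $S$ be the event that none of the intervals $((k-1)\eta,k\eta]$, $1\le k\le\lfloor s/\eta\rfloor$, is renewing. Then $\PP(S)\le e^{3-pt/\eta}\le e^{3-\delta t/H}$. The number $c_2=\E^y[g(X_s)\one_{S^c}]$ does not depend on $y$, and
\[
|P_sg-c_2|\le V:=\big(\PP(S)\,P_s(g^2)\big)^{1/2}.
\]
Now $P_tf$ and $P_\eta(P_sg-c_2)$ differ by a constant. By Lemma \ref{insert} for the one-letter word $i$,
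\[
|\nabla_iP_tf|\le(P_\eta V)\circ\Delta_i+P_\eta V\le2\big(HP_\eta(V^2)\big)^{1/2}.
\]
Summing the squares gives
\[
|\nabla P_tf|^2\le4e^3N^3H^2e^{-\delta t/H}P_t|\nabla f|^2 .
\]
For $t\le2\eta$, Lemma \ref{short} with $n\le N$ gives the factor $e^{12N}\le e^{12N+2}e^{-\delta t/H}$. This proves the gradient estimate, and the variance bound follows from \eqref{PI}.\qed

\subsection{proof of Corollary \ref{integrated}}
Put $\mathcal E=\int_{t-\tau}^tP_u\Gamma(f,f)(x)\,du$ and let $s\in[t-\tau,t]$. The difference $f(X_t)-f(X_s)$ is the sum of $\int_s^t\Ge f(X_u)\,du$ and a martingale increment whose second moment is at most $2\mathcal E$. Since $(\Ge f)^2\le2NK\,\Gamma(f,f)$ and $NK\tau\le1$, we get $\E^x(f(X_t)-f(X_s))^2\le8\mathcal E$. Also $\min(s,1/\delta)\le Nq\tau$. With $A$ from Theorem \ref{general},
\[
\Var_{P_t}(f)(x)\le2\Var_{P_s}(f)(x)+16\mathcal E\le4A^2Nq\,\tau\,P_s\Gamma(f,f)(x)+16\mathcal E .
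\]
Averaging over $s$ bounds the variance by $(4A^2Nq+16)\,\mathcal E$.\qed

\section{proof of the lower bounds}

\subsection{proof of Theorem \ref{lower}(i)}
We build a network that remembers its first spike. For $j\ne i$, let $W_{i\to j}=m$ if $i\le N/2$, and $W_{i\to j}=2m/3$ otherwise. Let $f$ be the indicator that more than $N/2$ coordinates are equal to $m$.

Start from $0$. The first neuron $i_1$ to spike is uniformly distributed. It gives all other neurons the same potential $a\in\{m,2m/3\}$. Each of them keeps this value until it spikes, because any further weight would exceed the cap.

Let $E$ be the event that, by time $t=1/(8K)$, some neuron has spiked and at most $N/4$ neurons have had a mark. Neurons are marked independently, each with probability at most $1/8$. By Hoeffding's inequality,
\[
\PP(E^c)\le e^{-N/(8q)}+e^{-N/32}\le2e^{-N/(32q)} .
\]
Let $N\ge5$. On $E$, the configuration $X_t$ and all the configurations $\Delta_l(X_t)$ have at least $3N/4-1>N/2$ coordinates equal to $a$. So on $E$ we have $f(X_t)=\one_{i_1\le N/2}$ and $\Gamma(f,f)(X_t)=0$. The first fact shows that the variance tends to $1/4$ as $N\to\infty$. The second, together with $\Gamma(f,f)\le NK/2$, gives the bound on $P_t\Gamma(f,f)(0)$.\qed

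\subsection{proof of Theorem \ref{lower}(ii)}
The example rests on the amplification of fluctuations along a tree found by Kesten and Stigum \cite{K-S}. A related use of it for Glauber dynamics is in \cite{B-K-M-P}.

Take the $d$-ary tree of depth $h\ge2$ with root $o$. Put weight $m$ on each edge from parent to child, and weight zero elsewhere. Let $\phi$ be affine with $\phi(0)=\delta$ and $\phi(m)=K$. Choose $d=10^6$ and $K=1.09\,\delta$. Then $\sigma=\sqrt d$ and $\omega=K-\delta$, so $\kappa=90.09\,\delta$. Moreover
\[
\gamma:=\frac{K-\delta}{4e^3K}\qquad\text{satisfies}\qquad d\gamma^2>1 .
\]

Started from $0$, the process stays in $\{0,m\}^N$. Every mark on $j$ leaves $j$ at $0$. A sure mark sets the children of $j$ to $m$. Any other mark replaces the potential $x^l$ of each child $l$ by $\max(x^l,x^j)$. All these maps preserve the coordinatewise order.

Let $f$ be the number of leaves with potential $m$. Only spikes of leaves and of their parents change $f$, so
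\[
\Gamma(f,f)\le\tfrac K2\,(d^h+d^{h-1}d^2)\le Kd^{h+1}.
\]

Put $\tau=1/K$ and $t=h\tau$, and let $s\le\tau$. Let $y\in\{0,m\}^N$ vanish at the root and at its children. From time $s$, run two copies of the process with the same marks, one from $y$ and one from $\Delta_o(y)\ge y$. They remain ordered. Fix a path $o=v_0,v_1,\dots,v_h$ to a leaf. With probability at least $e^{-2}$ there is no mark on $v_0$ or $v_1$ during $(s,\tau]$, and then the copies differ at $v_1$ at time $\tau$.

For $1\le k<h$, consider the event that during $(k\tau,(k+1)\tau]$:
\begin{itemize}
\item $v_{k-1}$ has no mark;
\item $v_{k+1}$ has exactly one mark, which lies in the first half of the interval;
\item $v_k$ has exactly one mark, which lies in the second half and is not sure.
\end{itemize}
This event has probability $\gamma$. Suppose that it occurs and that the copies differ at $v_k$ at time $k\tau$. First $v_{k+1}$ is set to $0$ in both copies, and then $v_k$ spikes in the upper copy only. So the copies differ at $v_{k+1}$ at time $(k+1)\tau$. These events involve disjoint time intervals and are therefore independent. Summing over the leaves,
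\[
\nabla_oP_{t-s}f(y)\ge e^{-2}d^h\gamma^{h-1}\ge e^{-2}(d\gamma)^h .
\]
The configuration $X_s$ has the required form if the root has not yet spiked, which has probability $e^{-\delta s}\ge e^{-1}$. Keeping only the term of the root and the times $s\le\tau$ in \eqref{var}, we obtain
\[
\Var_{P_t}(f)(0)\ge q^{-1}e^{-5}(d\gamma)^{2h}.
\]
The constant in \eqref{goal} is thus at least $(d\gamma^2)^h/(e^5qKd)$. Since $N\le2d^h$, this is at least a constant times a positive power of $N$.\qed

\subsection{proof of Theorem \ref{lower}(iii)}
Start from $x=(m,\dots,m)$ and let $\zeta(y)$ be the number of zero coordinates of $y$. Let $f$ be $(\zeta-N/2)/\sqrt N$ truncated to $[-1,1]$. At $t=\log2$ the variable $\zeta(X_t)$ is binomial with parameters $N$ and $1/2$. By the central limit theorem, $\Var_{P_t}(f)(x)$ has a positive limit.

On the other hand, $2\int_0^tP_s\Gamma(f,f)(x)\,ds$ is the expected sum of the squared jumps of $f(X)$ up to time $t$. This process is nondecreasing, lies in $[-1,1]$, and has jumps of size at most $1/\sqrt N$. So the sum is at most $2/\sqrt N$.\qed

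\section{proof of the Poincar\'e inequality for the invariant measure}

Let $\eta$ and $p$ be as in section \ref{sec3}. Because of renewing intervals, all the laws $P_\eta(x,\cdot)$ dominate $p$ times one fixed probability measure. By Doeblin's theorem there is a unique invariant probability $\pi$, and $P_t(x,\cdot)\to\pi$ in total variation. The functions $f$, $f^2$ and $\Gamma(f,f)$ are bounded, so we may let $t\to\infty$ in \eqref{PI}. This proves Corollary \ref{inv}.\qed

\end{document}
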